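# Utility Design for Distributed Resource Allocation with Shared Action Sets: The Exact Pure Price of Anarchy of Any Team Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paccagnan, Chandan and Marden showed that the price of anarchy of resource allocation games can be computed and optimized by linear programming when the agents' action sets are unrelated. We extend their characterization to any partition of the $n$ agents into teams whose members share an action set. Their setting is the case of teams of size one. For every partition, the price of anarchy of pure Nash equilibria is given exactly by a linear program of size polynomial in $n$. When the number of distinct team sizes is fixed, the utility design problem has a fully polynomial approximation scheme. The resulting guarantees can exceed the earlier optimum by an unbounded factor. For convex welfare we find the optimal price of anarchy of every partition in closed form. For a single team, it equals $1$ for convex welfare, is at least $1/7$ for S-shaped welfare, and is $(1+o(1))/\sqrt n$ in the worst case over non-decreasing welfare. With unrelated action sets, the worst case over each of the last two classes is zero.

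## I. Introduction

A fleet of vehicles or sensors can be coordinated by giving each agent a local utility function and letting it improve its own choice. The quality of such a scheme is that of its worst equilibrium, measured by the *price of anarchy*. For objectives that are additive over resources, Paccagnan, Chandan and Marden [1] computed this quantity with one linear program and found the best utilities with another.

Their worst case ranges over all action sets, so each agent may have options that no other agent has. In many systems the agents come in *teams* with the same options, such as vehicles leaving the same depot. A designer may know this without knowing what the options are. We determine exactly what this knowledge is worth.

Its value comes from a simple fact: at an equilibrium, no agent gains by *copying a teammate*. Utilities that increase with the load of a resource turn this fact into coordination. Agents then gather where several of them are needed, although they only ever move one at a time.

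**Related Works.** The programs of [1] build on the primal-dual method [2], [3]. They have been specialized to submodular, covering and supermodular welfare [4]. They have also been extended to several welfare bases and coarse correlated equilibria [5], to coalitional deviations [6], and to arbitrary information networks [7]. For non-decreasing concave welfare of curvature $c$, the guarantee $1-c/e$ is attainable [8], which generalizes the covering result of [9]. For a convex basis $w$, the optimal price of anarchy is $nw(1)/w(n)$ on every information network [7, Thm. 1]. All of these values are worst cases over unrelated action sets. In particular, the classes in [7] group agents by what they observe, whereas our teams group them by what they can do.

Shared action sets have been studied for particular utilities, including affine congestion costs [10], [11] and the Shapley value [12]. Averaging over deviations to all the optimal actions is an idea of Christodoulou and Koutsoupias [10]. That positive externalities make identical agents choose alike is familiar from cost sharing games [13]. We show that these two kinds of deviation give the exact price of anarchy for all utilities and partitions, and we use them for design.

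**Contributions.** All guarantees below concern pure Nash equilibria.

1. We give a linear program of polynomial size for the exact price of anarchy of any partition (Theorem 1). It contains the characterization of [1] as a special case.
2. We express the optimal price of anarchy through birth-death chains. For a fixed number of distinct team sizes, we compute $(1-\varepsilon)$-optimal utilities in polynomial time (Theorem 2).
3. We derive explicit guarantees (Theorems 3 and 4). The table compares the optimal price of anarchy for the two extreme partitions, with $n\ge2$.

| Welfare basis $w$ | Setting of [1] | One team |
|---|---|---|
| convex | $nw(1)/w(n)$ | $1$ |
| S-shaped (infimum over $w$) | $0$ | at least $1/7$ |
| non-decreasing (infimum over $w$) | $0$ | $(1+o(1))/\sqrt n$ |

**Organization.** Section II gives the model, and Section III the limits of existing certificates. Sections IV and V characterize and optimize the price of anarchy. Section VI gives the explicit guarantees. Proofs are in the Appendix.

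**Notation.** For integers $p\le q$ we write $[p,q]=\{p,\dots,q\}$ and $[q]=[1,q]$. The all-ones vector of length $n$ is $\mathbf 1_n$.

## II. Model and performance metrics

### A. Problem formulation

The agents $N=[n]$ are partitioned into teams $N_1,\dots,N_k$ of sizes $m=(m_1,\dots,m_k)$. Each resource $r$ in a finite set $\mathcal R$ has a value $v_r\ge0$. Agent $i$ chooses an action $a_i$ from a nonempty set $\mathcal A_i\subseteq2^{\mathcal R}$, and members of the same team have the same action set. Let $|a|_r$ be the number of agents whose action in the allocation $a$ contains $r$. The objective is

$$W(a)=\sum_{r\in\mathcal R}v_r\,w(|a|_r).$$

Here $w\in\mathbb R^n_{>0}$ is the *welfare basis* and $w(0)=0$. Convexity and concavity of $w$ refer to the domain $[0,n]$.

**Example 1 (Weighted maximum coverage).** Choosing $n$ sets from one collection so as to cover the most value is the case $k=1$, $w=\mathbf 1_n$.

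**Example 2 (Tasks with a quorum).** Suppose that a task needs $K\in[2,n]$ agents. We model this by $w(j)=\delta$ for $1\le j<K$ and $w(j)=1$ for $j\ge K$, where $0<\delta\le1/K$.

### B. Local utility design and the price of anarchy

As in [1], the designer chooses a *mechanism* $f\in\mathbb R^n$, which defines the utilities

$$U_i(a)=\sum_{r\in a_i}v_r\,f(|a|_r).$$

An *equilibrium* is an allocation at which no agent can raise its utility by changing only its own action. One always exists [14]. Let $\mathcal G^m_{f,w}$ be the set of all such games with $\max_aW(a)>0$, and put

$$\mathrm{PoA}(f,w,m)=\inf_{G\in\mathcal G^m_{f,w}}\frac{\min_{a\in\mathrm{NE}(G)}W(a)}{\max_aW(a)},\qquad \mathrm{PoA}^\star(w,m)=\sup_{f\in\mathbb R^n}\mathrm{PoA}(f,w,m).$$

Neither quantity changes when $w$ is rescaled. For $m=\mathbf 1_n$ they are the quantities studied in [1].

## III. Existing certificates and their limitations

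**Proposition 1.** *Let $w\in\mathbb R^n_{>0}$ and $f\in\mathbb R^n$.*

*i) For every partition and every nonempty $J\subseteq[k]$,*

$$\mathrm{PoA}(f,w,m)\le\frac{\sum_{g\in J}m_g\max_{j\in[m_g]}w(j)/j}{w\big(\sum_{g\in J}m_g\big)}.$$

*In particular, $\mathrm{PoA}^\star(w,\mathbf 1_n)\le\min_{j\in[n]}jw(1)/w(j)$.*

*ii) For every $\varepsilon>0$, some game with a single team has a mixed Nash equilibrium whose expected welfare is at most $nw(1)/w(n)+\varepsilon$ times the optimum.*

By the first claim, a certificate that ignores the teams cannot promise more than $K\delta$ in Example 2. Bounds obtained by smoothness [15] or generalized smoothness [5] extend to mixed equilibria. By the second claim they cannot exceed $nw(1)/w(n)$, even for a single team.

## IV. Characterizing the price of anarchy

### A. The linear program

A *profile* is a tuple $p=(j_g,l_g)_{g\in[k]}$ with $j_g,l_g\in[0,m_g]$. It records how many members of each team use a resource at an equilibrium ($j_g$) and at an optimum ($l_g$). Write $j=j(p)=\sum_gj_g$ and $l=l(p)=\sum_gl_g$. For multipliers $z=(\lambda_g,\kappa_g)_{g\in[k]}\ge0$, define

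$$d_z(p)=\sum_gj_g\big[\lambda_g(m_g-l_g)+\kappa_g(m_g-j_g)\big],\qquad b_z(p)=\sum_g(m_g-j_g)\big[\lambda_gl_g+\kappa_gj_g\big].$$

Our results rest on the system

$$w(l)-\mu w(j)+d_z(p)f(j)-b_z(p)f(j+1)\le0\qquad\text{for all profiles }p.\tag{1}$$

The symbols $f(0)$ and $f(n+1)$ have coefficient zero in (1), so they may be given any value.

**Theorem 1 (Exact PoA for any partition).** *Let $w\in\mathbb R^n_{>0}$, $f\in\mathbb R^n$, and let $m$ be arbitrary.*

*i) If $f(1)\le0$, then $\mathrm{PoA}(f,w,m)=0$.*

*ii) If $f(1)>0$, then $\mathrm{PoA}(f,w,m)=1/W^\star$, where $W^\star$ is the finite value of the linear program*

$$W^\star=\min\{\mu:\ \mu\in\mathbb R,\ z\in\mathbb R^{2k}_{\ge0},\ \text{(1) holds}\}.\tag{2}$$

*iii) With auxiliary variables, (1) is equivalent to a system of $O(n^5)$ constraints that is linear whenever $f$ or $z$ is fixed. Hence, for rational data, $W^\star$ can be computed in polynomial time.*

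For one team, (2) has three variables and $(n+1)^2$ constraints.

For $m=\mathbf 1_n$ the terms in $\kappa_g$ vanish, and by symmetry all $\lambda_g$ may be taken equal. A profile with $a$, $x$ and $b$ entries equal to $(1,0)$, $(1,1)$ and $(0,1)$, respectively, then gives

$$w(b+x)-\mu w(a+x)+\lambda[af(a+x)-bf(a+x+1)]\le0.$$

This is the constraint of [1, Thm. 3].

### B. Outline of proof

The multiplier $\lambda_g$ weighs deviations to a teammate's optimal action, and $\kappa_g$ weighs deviations to a teammate's current action. Summing these equilibrium conditions shows that (1) certifies the guarantee $1/\mu$. For tightness, we spread an optimal solution of the dual of (2) symmetrically over the members of each team. Every single deviation then has the same effect as the average deviation of its kind. Finally, for fixed $j$ and $l$, the worst profile is a longest path in a small acyclic graph.

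## V. Optimizing the price of anarchy

In [1] there is one multiplier, and it can be absorbed into $f$. With teams the ratios between multipliers matter, and the design problem is bilinear.

Let $D$ be the number of distinct team sizes. Let $\mathcal Z\cong\mathbb R^{2D}_{>0}$ be the set of strictly positive $z$ that give the same multipliers to teams of the same size. For $z\in\mathcal Z$, consider the linear program

$$\mu(z)=\min\{\mu:\ \mu\in\mathbb R,\ f\in\mathbb R^n,\ \text{(1) holds}\}.\tag{3}$$

A *chain* is a sequence of profiles $\sigma=(p_u,\dots,p_{u'})$, with $0\le u\le u'\le n$ and $u'\ge1$, such that

- $j(p_i)=i$ for all $i$;
- $d_z(p_u)=b_z(p_{u'})=0$;
- $b_z(p_i)>0$ and $d_z(p_{i+1})>0$ for $u\le i<u'$.

These conditions do not depend on $z\in\mathcal Z$. Reading $b_z$ and $d_z$ as birth and death rates, define the stationary weights and the ratio

$$\pi_i=\prod_{h=u}^{i-1}b_z(p_h)\prod_{h=i+1}^{u'}d_z(p_h),\qquad R_\sigma(z)=\frac{\sum_i\pi_i\,w(l(p_i))}{\sum_i\pi_i\,w(i)}.\tag{4}$$

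**Theorem 2 (Optimal design).** *Let $w\in\mathbb R^n_{>0}$.*

*i) For every partition, $\mu(z)=\max_\sigma R_\sigma(z)$ for all $z\in\mathcal Z$, and*

$$\frac1{\mathrm{PoA}^\star(w,m)}=\inf_{z\in\mathcal Z}\ \max_\sigma R_\sigma(z).$$

*ii) Fix $D$. Given $m$, rational $w$ and rational $\varepsilon\in(0,1)$, one can compute $f$ with $\mathrm{PoA}(f,w,m)\ge(1-\varepsilon)\mathrm{PoA}^\star(w,m)$ in time polynomial in $n$, $1/\varepsilon$ and the input length.*

For $m=\mathbf 1_n$ the function $\mu(z)$ is constant, and (3) is the design program of [1, Thm. 4].

## VI. Explicit guarantees

Call $w$ *S-shaped with scale $K$* if $w$ is non-decreasing, and $w(j)/j$ is maximized at $K$ and is non-increasing on $[K,n]$. This includes Example 2 and every non-decreasing basis that is first convex and then concave.

**Theorem 3 (Convex and S-shaped welfare).**

*i) If $w$ is convex, then for every partition*

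$$\mathrm{PoA}^\star(w,m)=\min_{\emptyset\ne J\subseteq[k]}\frac{\sum_{g\in J}w(m_g)}{w\big(\sum_{g\in J}m_g\big)}.$$

*The mechanisms $f(j)=1+\varepsilon j$ approach this value as $\varepsilon\downarrow0$.*

*ii) Let $w$ be S-shaped with scale $K$. If every team has at least $2K$ members, then $\mathrm{PoA}(f,w,m)\ge1/7$ for*

$$f(j)=\frac{2K}{2K+1-j}\quad(j\le K),\qquad f(j)=\frac{2K}{K+1}\cdot\frac{w(j)/j}{w(K)/K}\quad(j\ge K).\tag{5}$$

*For a single team of any size, $\mathrm{PoA}^\star(w,m)\ge1/7$.*

The size requirement in ii) is best possible up to a factor of two. Indeed, if all teams in Example 2 have fewer than $K$ members, Proposition 1 gives $\mathrm{PoA}^\star\le n\delta$.

**Theorem 4 (A single team).** *Let $m=(n)$.*

*i) If $w$ is non-decreasing and concave, then $\mathrm{PoA}^\star(w,m)\ge1-(1-1/n)^n$, with equality for $w=\mathbf 1_n$.*

*ii) As $n\to\infty$,*

$$\inf_{w\text{ non-decreasing}}\mathrm{PoA}^\star(w,m)=\frac{1+O(n^{-1/4}\log n)}{\sqrt n}.$$

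For Example 1, the best utilities therefore match the classical ratio of the centralized greedy algorithm [16] for every $n$.

**Remark 1.** The guarantee of (5) is approached quickly. Let all teams have at least $2K$ members, scale $w$ so that $w(K)=K$, and write $W^{\rm opt}=\max_aW(a)$. Let $\Delta(a)$ be the largest gain available to one agent at $a$. Summing (1) with the multipliers of Lemma 2 gives
$$W^{\rm opt}\le7W(a)+3Kn\Delta(a).$$
Every action has total value at most $W^{\rm opt}/K$, because a whole team can select it. Since $0\le f\le2$, Rosenthal's potential [14] lies between $0$ and $2nW^{\rm opt}/K$. If a move of largest gain is made at each step, welfare $(1-\varepsilon)W^{\rm opt}/7$ is therefore reached within $6n^2/\varepsilon$ moves.

## VII. Conclusions

The pure price of anarchy remains exactly and efficiently computable when agents share action sets, and mechanisms that exploit the sharing give guarantees that are impossible without it. Two questions remain open: whether the design problem is tractable when the number of distinct team sizes is unbounded, and what the best constant is in Theorem 3 ii).

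## Appendix

### Proof of Proposition 1

**Claim i).** Teams outside $J$ have only the empty action. A member of a team $g\in J$ selects one resource, which is either one of $m_g+1$ resources private to $g$ or a resource common to all teams in $J$. All values are $1$.

Take an equilibrium of the game without the common resource. Each team in $J$ leaves some private resource empty, and moving to the common resource pays the same as moving to that one. So the allocation is also an equilibrium of the full game. Its welfare is at most the stated numerator, and the optimum is at least the denominator.

**Claim ii).** Let all values be $1$ and let the actions be the single resources. By symmetry, independent uniform choices form a mixed equilibrium. Its expected welfare tends to $nw(1)$ as $|\mathcal R|\to\infty$, and the optimum is at least $w(n)$. ∎

### Proof of Theorem 1

If $f(1)\le0$, give every agent the actions $\emptyset$ and $\{r\}$, with $v_r=1$. The empty allocation is an equilibrium, which proves i). Steps 1–3 prove ii), and Step 4 proves iii). Define

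$$A_g(p)=j_g(m_g-l_g)f(j)-(m_g-j_g)l_gf(j+1),$$
$$B_g(p)=j_g(m_g-j_g)[f(j)-f(j+1)].$$

Then $d_z(p)f(j)-b_z(p)f(j+1)=\sum_g[\lambda_gA_g(p)+\kappa_gB_g(p)]$.

**Step 1.** Let $a,a'$ be allocations. Let $p_r$ be the profile whose entries $j_g$ and $l_g$ count the users of $r$ from team $g$ in $a$ and in $a'$.

For $i,i'\in N_g$ the action $a'_{i'}$ is available to $i$. Resource $r$ contributes $v_rf(j)$ to $U_i(a)-U_i(a'_{i'},a_{-i})$ if $r\in a_i\setminus a'_{i'}$. It contributes $-v_rf(j+1)$ if $r\in a'_{i'}\setminus a_i$, and zero otherwise. The same holds with $a_{i'}$ in place of $a'_{i'}$. Counting pairs gives

$$\begin{aligned}\sum_{i,i'\in N_g}[U_i(a)-U_i(a'_{i'},a_{-i})]&=\sum_rv_rA_g(p_r),\\ \sum_{i,i'\in N_g}[U_i(a)-U_i(a_{i'},a_{-i})]&=\sum_rv_rB_g(p_r).\end{aligned}\tag{6}$$

If $a$ is an equilibrium, both sums are non-negative. Multiplying (1) at $p_r$ by $v_r$ and summing over $r$ then yields $W(a')\le\mu W(a)$. So (1) with $z\ge0$ implies $\mathrm{PoA}(f,w,m)\ge1/\mu$.

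**Step 2.** Let $f(1)>0$. The constraints with $j=0$ read $w(l)\le f(1)\sum_g\lambda_gm_gl_g$, and hold when all $\lambda_g$ are large. The others then hold when $\mu$ is large. The profile with $j=l=n$ forces $\mu\ge1$. Thus (2) has a finite optimum, and strong duality gives weights $\theta(p)\ge0$ such that, for all $g$,

$$\sum_p\theta(p)w(j)=1,\quad\sum_p\theta(p)w(l)=W^\star,\quad\sum_p\theta(p)A_g(p)\ge0,\quad\sum_p\theta(p)B_g(p)\ge0.$$

**Step 3.** Create one resource for each pair $(S,T)$ of subsets of $N$, and assign it the profile $(|S\cap N_g|,|T\cap N_g|)_g$. Divide the value $\theta(p)$ equally among the resources with profile $p$. Let

$$a_i=\{(S,T):i\in S\},\qquad a'_i=\{(S,T):i\in T\},$$

and give team $g$ the action set $\{a_i,a'_i:i\in N_g\}$. Then $W(a)=1$ and $W(a')=W^\star$.

The values are unchanged if one team-preserving permutation is applied to $S$ and another to $T$. Hence all $m_g^2$ terms on the left of the first identity in (6) are equal. Their sum is $\sum_p\theta(p)A_g(p)\ge0$, so each is non-negative. In the second identity, the terms with $i=i'$ vanish and the others are equal, so they too are non-negative.

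These are all the possible deviations. Thus $a$ is an equilibrium, and $\mathrm{PoA}(f,w,m)\le1/W^\star$.

**Step 4.** For each $j\in[0,n]$, form a directed graph with nodes $(g,\alpha,\beta)\in[0,k]\times[0,n]^2$. For $j_g,l_g\in[0,m_g]$, join $(g-1,\alpha,\beta)$ to $(g,\alpha+j_g,\beta+l_g)$ by an arc of length $\lambda_gA_g+\kappa_gB_g$. This length involves the profile only through $j$, $j_g$ and $l_g$. Keep only the nodes reachable from $(0,0,0)$.

Profiles with totals $(j,l)$ correspond to paths from $(0,0,0)$ to $(k,j,l)$. Thus (1) holds if and only if there are node labels $\phi_j$ with

$$\phi_j(0,0,0)=0,\qquad\phi_j(\text{head})\ge\phi_j(\text{tail})+\text{length},\qquad\phi_j(k,j,l)\le\mu w(j)-w(l)$$

for all arcs and all $j,l$. For one direction, sum along a path. For the other, take the labels to be longest-path distances. The total number of arcs is at most $(n+1)^3\sum_g(m_g+1)^2=O(n^5)$. ∎

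### Proof of Theorem 2

**Claim i).** Step 1 above gives $\mathrm{PoA}^\star\ge1/\mu(z)$ for every $z\in\mathcal Z$.

Conversely, take $f$ with $f(1)>0$ and an optimal solution of (2). The feasible set of (2) is convex and invariant under permutations of teams of equal size. By averaging, we may give such teams equal multipliers. Now add $\eta>0$ to every multiplier. The constraints with $j=0$ remain true, and the others hold after $\mu$ is increased by $O(\eta)$. Letting $\eta\to0$ gives $\inf_{\mathcal Z}\mu(z)\le1/\mathrm{PoA}(f,w,m)$. Therefore $1/\mathrm{PoA}^\star=\inf_{\mathcal Z}\mu(z)$.

The dual of (3) maximizes $\sum_p\theta(p)w(l)$ over $\theta\ge0$, subject to $\sum_p\theta(p)w(j)=1$ and

$$\sum_{p:\,j(p)=i}\theta(p)d_z(p)=\sum_{p:\,j(p)=i-1}\theta(p)b_z(p),\qquad i\in[n].\tag{7}$$

The zero profile plays no role, and we discard it. The weights $\pi$ of any chain satisfy (7). The profile with $j=l=n$ is a chain by itself, with ratio $1$.

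Let $\theta\ge0$ satisfy (7), and let $p$ be in its support. If $b_z(p)>0$, then by (7) the support contains a profile with load $j(p)+1$ and $d_z>0$. If $d_z(p)>0$, it contains a profile with load $j(p)-1$ and $b_z>0$. Continuing in both directions produces a chain inside the support. Here $u'\ge1$ because every nonzero profile with $j=0$ has $b_z>0$.

Subtract from $\theta$ the largest multiple of this chain's weights that leaves it non-negative. This preserves (7) and shrinks the support. By induction, $\theta$ is a non-negative combination of chain weights. The dual value is therefore $\max_\sigma R_\sigma(z)\ge1$, and strong duality proves the claim.

**Claim ii).** Write $R_\sigma=P_\sigma/Q_\sigma$ as in (4). The rates are linear forms in $z\in\mathbb R^{2D}_{>0}$ with non-negative integer coefficients summing to at most $2n^2$. So $P_\sigma$ and $Q_\sigma$ are polynomials of degree at most $n$ with non-negative coefficients.

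Let $w_-$ and $w_+$ be the least and greatest entries of $w$, and put

$$H=(n+1)(2n^2)^n\frac{w_+}{w_-},\qquad L=\ln\frac{8H(H+1)}{\varepsilon},\qquad\Lambda=(2D)!\,n^{2D}L.$$

In each of $P_\sigma$ and $Q_\sigma$, the nonzero coefficients are at least $w_-$ and sum to at most $Hw_-$. In particular $\mu(\mathbf 1_{2D})\le H$, so only points with $\mu(z)\le H$ matter.

Fix such a $z$ and let $x=\ln z$ componentwise. In the spirit of [17], we replace $x$ by a bounded vector that preserves comparisons between monomials. For every integer vector $\alpha\in[-n,n]^{2D}$, impose

$$\alpha\cdot x'=\alpha\cdot x\ \text{ if }|\alpha\cdot x|\le L,\qquad\alpha\cdot x'\le-L\ \text{ if }\alpha\cdot x<-L.$$

This polyhedron contains $x$. It contains no line, because each unit vector or its negative is a constraint normal. Hence it has a vertex $x'$, and Cramer's rule gives $\|x'\|_\infty\le\Lambda$. Put $z'=e^{x'}$.

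Fix $\sigma$. Among the monomials occurring in $P_\sigma+Q_\sigma$, let $z^\gamma$ be the largest at $z$. Set $P=P_\sigma(z)/z^\gamma$ and $P'=P_\sigma(z')/(z')^\gamma$, and define $Q,Q'$ in the same way. After this division, each monomial either has the same value at $z$ and $z'$, or is at most $e^{-L}$ at both. Also $w_-\le P+Q\le(H+1)Q$. Consequently

$$|P'-P|,\ |Q'-Q|\le Hw_-e^{-L}\le\varepsilon Q/8.$$

Since $\mu(z)\ge1$ and $\sigma$ was arbitrary,
$$\mu(z')\le\mu(z)\frac{1+\varepsilon/8}{1-\varepsilon/8}\le\frac{\mu(z)}{1-\varepsilon/4}.$$

Round each entry of $z'$ up to an integer power of $\rho=1+\varepsilon/(2n)$, obtaining $z''$. No $Q_\sigma$ decreases, and each $P_\sigma$ grows by a factor of at most $\rho^n\le1/(1-\varepsilon/2)$. Hence $\mu(z'')\le\mu(z)/(1-\varepsilon)$.

The exponents of $z''$ are at most $1+\Lambda/\ln\rho$ in absolute value, whatever $z$ was. For fixed $D$, this defines a grid with polynomially many points, each of polynomial encoding length. Solve (3) at every grid point using Theorem 1 iii), and return the mechanism with the least $\mu$. ∎

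### Proof of Theorem 3

**Claim i).** For convex $w$, the ratio $w(j)/j$ is non-decreasing, so Proposition 1 i) gives the upper bound.

For the lower bound, let $f(j)=1+\varepsilon j$. Let $V_g$ be the largest total value of an action of team $g$. Since $w$ is superadditive, Lemma 1 below shows that every equilibrium $a$ satisfies $(1+\varepsilon n)W(a)\ge\sum_gw(m_g)V_g$.

Order the teams so that $V_1\ge\dots\ge V_k$, and set $V_{k+1}=0$. Number the agents team by team, and let $M_g=m_1+\dots+m_g$. The increments of $w$ are positive and non-decreasing, so $w(|S|)\le\sum_{i\in S}[w(i)-w(i-1)]$ for all $S\subseteq N$. Applying this to the users of each resource in any allocation $a'$ gives

$$W(a')\le\sum_gV_g[w(M_g)-w(M_{g-1})]=\sum_g(V_g-V_{g+1})\,w(M_g).$$

On the other hand,
$$\sum_gw(m_g)V_g=\sum_g(V_g-V_{g+1})\sum_{h\le g}w(m_h).$$
Compare the two sums term by term and let $\varepsilon\to0$.

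**Claim ii).** Scale $w$ so that $w(K)=K$. Then $w(l)\le l$ for all $l$. Suppose first that all $m_g\ge2K$. Put $c=2K/(K+1)$, so that $1\le c<2$, and extend (5) to $j=n+1$ by setting $w(n+1)=w(n)$.

We check the hypothesis of Lemma 2. Let $j\ge K$, so that $jf(j)=cw(j)$. If $l\le j$, then $w(l)-lf(j+1)\le w(j)$. If $l>j$, then $w(l)-lf(j+1)\le0$, because $w(l)/l\le w(j+1)/(j+1)\le f(j+1)$. Finally, $w(j+1)\ge w(j)$ gives

$$2Kj[f(j)-f(j+1)]\le\frac{2Kc\,w(j)}{j+1}\le c^2w(j).$$

Thus Lemma 2 applies with $\mu=1+c+c^2<7$.

If there is a single team and $n<2K$, Lemma 1 gives $\mathrm{PoA}^\star\ge w(n)/n\ge K/n>1/2$. ∎

**Lemma 1.** *Let $f(j)=1+\varepsilon j$ with $\varepsilon>0$, and let $V_g$ be the largest total value of an action of team $g$. At an equilibrium, each resource of positive value is used by all members of team $g$ or by none. The resources used by that team have total value at least $V_g/(1+\varepsilon n)$. Consequently, if $k=1$ and $w(l)\le l$ for all $l$, then $\mathrm{PoA}^\star(w,m)\ge w(n)/n$.*

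*Proof.* Here $B_g(p)=-\varepsilon j_g(m_g-j_g)$. The second sum in (6) is non-negative, so $j_g\in\{0,m_g\}$ whenever $v_r>0$.

A member of team $g$ can secure utility $V_g$, and it receives at most $1+\varepsilon n$ times the value of its action. This proves the second statement.

For the last statement, the equilibrium welfare is at least $w(n)V_1/(1+\varepsilon n)$, while the optimum is at most $nV_1$. Let $\varepsilon\to0$. ∎

**Lemma 2.** *Suppose that $w(l)\le l$ for all $l$ and that all $m_g\ge2K$. Let $f\ge0$ satisfy $f(j)=2K/(2K+1-j)$ on $[K]$ and be non-increasing on $[K,n+1]$. If*

$$w(l)-lf(j+1)+jf(j)+2Kj[f(j)-f(j+1)]\le\mu w(j)\tag{8}$$

*for all $j\in[K,n]$ and $l\in[0,n]$, then (1) holds with $\lambda_g=1/m_g$ and $\kappa_g=2K/m_g$. Hence $\mathrm{PoA}(f,w,m)\ge1/\mu$.*

*Proof.* Put $x=\sum_gj_gl_g/m_g$ and $y=\sum_gj_g(1-j_g/m_g)$. Then $0\le x\le\min\{j,l\}$ and $0\le y\le j$. Constraint (1) says that $E\le\mu w(j)$, where

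$$E=w(l)+(j-x)f(j)-(l-x)f(j+1)+2Ky[f(j)-f(j+1)].$$

Note that $\mu\ge0$, by (8) with $l=0$. There are three cases.

- If $j=0$, then $E=w(l)-l\le0$.
- If $1\le j<K$, then $2Ky\ge j(2K-j)$ and $f(j+1)-f(j)=f(j)/(2K-j)$. The last term of $E$ is therefore at most $-jf(j)$. Since $f\ge1$ on $[K]$, we get $E\le l-xf(j)-(l-x)f(j+1)\le0$.
- If $j\ge K$, then $f(j)\ge f(j+1)$, so $E$ is at most the left side of (8). ∎

### Proof of Theorem 4

For one team, with $\lambda_1=1/n$ and $\kappa_1=t/n$, system (1) reads

$$w(l)-\mu w(j)+\frac{j\,(n-l+t(n-j))}{n}f(j)-\frac{(n-j)(l+tj)}{n}f(j+1)\le0\tag{9}$$

for all $j,l\in[0,n]$. Any solution with $t\ge0$ gives $\mathrm{PoA}^\star\ge1/\mu$. By Theorem 2 i) and a rescaling of $f$, the infimum of $\mu$ over solutions with $t>0$ is $1/\mathrm{PoA}^\star$.

**Claim i), lower bound.** Take $t=0$. As in [8], write $w$ as a non-negative combination of the functions $\min\{j,\beta\}$, $\beta\in[n]$. For fixed $\mu$, (9) is linear in $(w,f)$, and it remains true when $\mu$ increases. So it suffices to treat $w(j)=\min\{j,\beta\}$. For $\beta=n$, take $f=\mathbf 1_n$ and $\mu=1$.

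For $\beta<n$, put $q=\beta/n$, $b_j=q(n-j)$ and $d_j=(1-q)j$. Let $X\sim\mathrm{Bin}(n,q)$ and $\mu=\beta/\mathbb E\,w(X)$. We may realize $X$ by throwing $n$ balls into $n$ bins and counting those in the first $\beta$ bins. Then $w(X)$ is at least the number of these bins that are occupied, so $1/\mu\ge1-(1-1/n)^n$.

Define $f$ by the binomial Stein equation [18],

$$b_jf(j+1)-d_jf(j)=\beta-\mu w(j),\qquad j\in[0,n].\tag{10}$$

The first $n$ equations determine $f$ and give $f(1)=1$. The last one follows because both sides have mean zero at $j=X$.

Let $\delta_j=f(j)-f(j+1)$. Taking first and second differences of (10) gives

$$f(j)+b_j\delta_j-d_{j-1}\delta_{j-1}=\mu[w(j)-w(j-1)]\ge0,\qquad j\in[n],$$

$$2\delta_j+b_{j+1}(\delta_j-\delta_{j+1})+d_{j-1}(\delta_j-\delta_{j-1})=\mu[2w(j)-w(j-1)-w(j+1)]\ge0,\qquad j\in[n-1].$$

The terms outside the range vanish because $b_n=d_0=0$. Evaluating the first relation where $f$ is least on $[n]$ shows $f\ge0$. Evaluating the second where $\delta$ is least on $[n-1]$ shows $\delta\ge0$. Hence $0\le f\le1$.

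The left side of (9) depends on $l$ only through $\min\{l,\beta\}-ls_j$, where $s_j=[jf(j)+(n-j)f(j+1)]/n$ lies between $0$ and $1$. It is therefore largest at $l=\beta$, where it vanishes by (10).

**Claim i), upper bound.** The case $n=1$ is trivial. For $n\ge2$ and $w=\mathbf 1_n$, apply Lemma 3 below with $Y=1$. It gives $1\le\mu(1-\pi_0)$, where

$$\pi_0=\prod_{i=0}^{n-1}\frac{n-1+ti}{n+ti}\ge(1-1/n)^n.$$

**Claim ii), lower bound.** Let $n\ge4$. Scale $w$ so that $\max_jw(j)/j=1$, and let $K$ attain this maximum. If $w(n)\ge\sqrt n$, Lemma 1 gives $\mathrm{PoA}^\star\ge1/\sqrt n$.

Otherwise $K=w(K)<\sqrt n\le n/2$. Put $M=\lceil\sqrt n\rceil$, $h=\lceil\sqrt M\rceil$ and $c=2K/(K+1)$. Define $f$ on $[K]$ as in Lemma 2. Let $f=c$ on $[K,M]$, and let $f(j)=c\max\{0,1-(j-M)/h\}$ for $j\ge M$.

Fix $j\ge K$. Since $w(l)\le\min\{l,M\}$, $c\ge1$ and $0\le f\le c$, we have
$$w(l)-lf(j+1)\le M[c-f(j+1)].$$
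Moreover $0\le f(j)-f(j+1)\le c/h$, and $f(j)=0$ for $j\ge M+h$. In particular $jf(j)\le Mf(j)+hc$. So the left side of (8) is at most

$$c\,(M+M/h+h)+2Kc\,(M/h+1).$$

As $w(j)\ge K\ge c$ and $c<2$, Lemma 2 applies with

$$\mu=M+5M/h+h+4=\sqrt n+O(n^{1/4}).$$

**Claim ii), upper bound.** Let $n$ be large. Take $w(j)=1$ for $1\le j<n$ and $w(n)=\sqrt n$. Consider any solution of (9) with $t>0$.

*Case $t\le n^{3/4}$.* Let $Y=n$ with probability $q=1-n^{-1/4}$, and $Y=0$ otherwise. In Lemma 3,

$$\pi_n=\prod_{i=0}^{n-1}\Big(1-\frac{n^{3/4}}{n+ti}\Big)\le\exp\Big(-\int_0^n\frac{n^{3/4}\,ds}{n+n^{3/4}s}\Big)=\frac1{1+n^{3/4}}.$$

The lemma gives $q\sqrt n\le\mu(1+\pi_n\sqrt n)\le\mu(1+n^{-1/4})$. Hence $\mu\ge(1-2n^{-1/4})\sqrt n$.

*Case $t>n^{3/4}$.* We may assume $\mu\le\sqrt n$. The constraint $(j,l)=(0,1)$ gives $f(1)\ge1$. For $1\le j<n$, the constraint with $l=0$ is

$$jf(j)+\frac{tj(n-j)}n[f(j)-f(j+1)]\le\mu.$$

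Whenever $f(j)\ge0$, this implies
$$f(j+1)\ge f(j)-n^{-1/4}\Big(\frac1j+\frac1{n-j}\Big).$$
These decrements sum to at most $\xi=2n^{-1/4}(1+\ln n)$, which is less than $1$ for large $n$. By induction, $f(n)\ge1-\xi$. The constraint $(j,l)=(n,0)$ reads $nf(n)\le\mu\sqrt n$, so $\mu\ge(1-\xi)\sqrt n$. ∎

**Lemma 3.** *Suppose that (9) holds with $t>0$. Let $Y$ be a random element of $[0,n]$ with mean $qn$, where $0<q<1$. Then $\mathbb E\,w(Y)\le\mu\sum_j\pi_jw(j)$, where $\pi$ is the Pólya urn distribution*

$$\pi_j=\binom nj\frac{\prod_{i=0}^{j-1}(qn+ti)\ \prod_{i=0}^{n-j-1}((1-q)n+ti)}{\prod_{i=0}^{n-1}(n+ti)},\qquad j\in[0,n].$$

*Proof.* The coefficients of $f$ in (9) are affine in $l$. Averaging over $l=Y$ gives

$$\mathbb E\,w(Y)-\mu w(j)+\bar d_jf(j)-\bar b_jf(j+1)\le0,$$

with $\bar d_j=j((1-q)n+t(n-j))/n$ and $\bar b_j=(n-j)(qn+tj)/n$. We have $\bar d_0=\bar b_n=0$, and $\pi_j\bar b_j=\pi_{j+1}\bar d_{j+1}$ for $j<n$. Multiplying by $\pi_j$ and summing over $j$ cancels every term in $f$. ∎
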